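\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}
\def\eff{\mathrm{eff}}
\def\L{\mathcal L}
\def\En{\mathcal E}
\def\R{\mathbb R}

\title{How local are optimal designs for treatment comparisons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that independent trials are to be divided among treatments in order to estimate the pairwise comparisons given by the edges of a graph. Up to normalization, the $A$-optimal proportion of a treatment is determined by its degree. We ask how much of the graph has to be seen under the other criteria $\Phi_p$ of Kiefer. For finite $p<0$, we show that the optimal proportions always agree, within a factor $2^{|p+1|/(1-p)}<2$, with the degrees raised to the power $p/(p-1)$, and we find the exact worst-case efficiency of this power rule. We then consider all rules that weight each treatment according to its neighbourhood of radius $r$. Over connected graphs of arbitrary size and degrees, the smallest worst-case loss of efficiency is $e^{-\Theta(r)}$ for $p=-2,-3,\ldots$, and it is of exact order $r^{4p-2}$ for non-integer $p$. For $E$-optimality, the loss is $1/2$ for every $r$; if the degrees are at most $\Delta$, it converges to $1/2-\sqrt{\Delta-1}/\Delta$. In particular, $D$- and $A$-optimality are the only criteria in this class whose optimal designs are local.
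\end{abstract}

\section{Introduction}

Consider an experiment whose purpose is to compare selected pairs of $v$ treatments. The first decision of the experimenter is what proportion of the trials each treatment should receive. This decision is relevant also when there are blocks or time trends, because the optimal approximate designs in such models must have optimal treatment proportions (see \cite{RosaHarman}).

\cite{Rosa} described this problem by a graph, with a vertex for each treatment and an edge for each comparison, and expressed Kiefer's criteria $\Phi_p$, $p\in[-\infty,0]$, through a vertex-weighted Laplacian. If the graph is connected, the uniform design is $D$-optimal. The $A$-optimal weights are proportional to the square roots of the degrees, and for bipartite graphs, the degrees themselves give $E$-optimal weights. Rosa pointed out that these designs use only local information about the graph, and showed that the last formula can fail for non-bipartite graphs. For the remaining values of $p$, solutions are available for highly symmetric systems, such as the comparisons with a set of controls (Theorem 6 of \cite{RosaHarman}).

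In this paper, we ask how far from a treatment one has to look in order to decide on its replication. We let the weight of a treatment be an arbitrary function of its neighbourhood of radius $r$, and we denote by $\delta_p(r)$ the smallest loss of $\Phi_p$-efficiency that such a rule can guarantee on all connected graphs. The known results say that $\delta_0(r)=\delta_{-1}(r)=0$. In Theorems \ref{tRates} and \ref{tE}, we settle all the other criteria:
$$
\delta_p(r)=
\begin{cases}
\; e^{-\Theta(r)}, & p=-2,-3,\ldots,\\
\; \Theta(r^{4p-2}), & p\in(-\infty,0) \text{ not an integer},\\
\; 1/2, & p=-\infty.
\end{cases}
$$
No bound on the degrees is assumed. If the degrees are at most $\Delta$, the supremum of the $E$-efficiencies that local rules can guarantee is exactly $1/2+\sqrt{\Delta-1}/\Delta$.

The starting point is a result of direct practical use. The three formulas above suggest weighting a treatment of degree $d_i$ by $d_i^{p/(p-1)}$. This is not optimal in general, but it determines every optimal weight within a factor smaller than two (Theorem \ref{tDegree}), and its worst-case efficiency can be calculated exactly (Theorem \ref{tEff}). For instance, it exceeds $0.98$ for $p=-2$.
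\bigskip

Rules of bounded radius are known in computer science as local algorithms, see \cite{Suomela}. \cite{RebeschiniTatikonda} study locality and localized projected gradient descent for strongly convex network flow problems, whose objective is a sum of costs of single edges. We also use projected gradient descent, but for non-integer $p$, every coordinate of our gradient depends on the whole graph, through a fractional power of the Laplacian. For $0<q<1$, \cite{BenziEA} showed that the entries of the $q$-th power of a Laplacian are $O(r^{-q})$ at distance $r$, and \cite{Schweitzer} improved this to $O(r^{-2q})$; the constants grow with the largest eigenvalue. To obtain the exact rate, we prove that the influence of distant vertices on a diagonal entry is $O(r^{-2q-1})$, uniformly in the degrees.

The $E$-optimal design problem is equivalent to calculating the eigenvalue bound of \cite{DelormePoljak} for the maximum cut, which is dual to the semidefinite program of \cite{GW}. Local algorithms for a primal program of this kind were analysed on random graphs by \cite{FanMontanari}. Our result concerns the dual solutions, and the worst case over all graphs.

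\subsection{Notation}

The $i$-th standard unit vector is $e_i$ and $\lVert\cdot\rVert$ is the Euclidean norm. For a positive vector $w$, we put $|w|=\sum_i w_i$; powers and logarithms of vectors are taken entry by entry. We write $X\preceq Y$ if $Y-X$ is non-negative definite. Positive powers of non-negative definite matrices are defined by the spectral decomposition. The letters $c$ and $C$ stand for positive constants that depend only on $p$ and may change from line to line.

\subsection{The Model}

The responses follow the model
$$
Y_k=\tau_{i(k)}+\varepsilon_k,\quad k=1,\ldots,N,
$$
where $i(k)\in\{1,\ldots,v\}$ is the treatment used in trial $k$ and the errors are i.i.d. with zero mean and finite variance. We estimate $Q^T\tau$, where each column of $Q$ is of the form $e_i-e_j$, no pair of treatments is repeated, and every treatment occurs in some pair. An approximate design is a vector $w>0$ with $|w|=1$, and its moment matrix is $M(w)=\diag(w)$. The covariance matrix of the least squares estimator is proportional to $Q^TM^{-1}(w)Q$. If $\lambda_1\geq\ldots\geq\lambda_k$ are the positive eigenvalues of this matrix, then
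$$
\Phi_p(w)=\Big(\frac1k\sum_{j=1}^k\lambda_j^{-p}\Big)^{1/p},\quad p\in(-\infty,0).
$$
The value $p=-1$ gives $A$-optimality, and the limits $\Phi_0(w)=(\prod_j\lambda_j)^{-1/k}$ and $\Phi_{-\infty}(w)=1/\lambda_1$ give $D$- and $E$-optimality.

It is convenient to allow arbitrary \emph{weights} $w>0$, which stand for the design $w/|w|$. Their efficiency is
$$
\eff_p(w)=\frac{\Phi_p(w/|w|)}{\max_{|\tilde w|=1}\Phi_p(\tilde w)}.
$$
For $p\in(-\infty,0)$, we always write
$$
q=-p,\qquad \theta=\frac{q}{q+1},\qquad \kappa=2^{(q-1)/(q+1)}.
$$
Note that $q(1-\theta)=\theta$ and $1/2<\kappa<2$. In the statements preceding Section \ref{ssE}, we assume that $p\in(-\infty,0)$.

\section{Graph representation}

\subsection{Graph theory}

The system $Q^T\tau$ corresponds to a simple graph $G=(V,E)$ without isolated vertices, where $V=\{1,\ldots,v\}$ and $i\sim j$ if the treatments $i$ and $j$ are compared. Let $d=(d_1,\ldots,d_v)^T$ be the vector of degrees, $D=\diag(d)$, and let $A$ be the adjacency matrix. Then $L=QQ^T=D-A$ is the Laplacian of $G$. As observed by \cite{Rosa}, $\lambda_1,\ldots,\lambda_k$ are the positive eigenvalues of the vertex-weighted Laplacian
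$$
\L_w=M^{-1/2}(w)LM^{-1/2}(w).
$$

For an integer $r\geq1$, the ball $B_r(i)$ is the subgraph induced by the vertices at distance at most $r$ from $i$, rooted in $i$. An \emph{$r$-local rule} is a positive function $f$ on the isomorphism classes of rooted graphs. On any graph $G$, it gives the weights $w^f_i=f(B_r(i))$. For example, the $A$-optimal rule $w_i=\sqrt{d_i}$ is $1$-local. A rule is \emph{local} if it is $r$-local for some $r$. We define
$$
\delta_p(r)=\inf_f\,\sup_G\,\big(1-\eff_p(w^f)\big),\quad p\in[-\infty,0],
$$
where $f$ runs over the $r$-local rules and $G$ over the connected graphs.

\subsection{Representation of optimal proportions}

For weights $w>0$, let
$$
\gamma_i(w)=(\L_w^q)_{ii},\qquad \Psi(w)=\tr(\L_w^q),\qquad J(w)=\frac1q\Psi(w)+|w|.
$$
The function $J$ lets us drop the constraint $|w|=1$. Its gradient and Hessian will always be taken with respect to $u=\log w$. The equation $\gamma(w^*)=w^*$ below is a form of the Equivalence Theorem (see \cite{puk}).

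\begin{lemma}\label{lJ}
We have $\nabla J=w-\gamma(w)$ and
\begin{equation}\label{eHess}
M(w)\preceq\nabla^2J\preceq M(w)+2(q+1)\,\diag(\gamma(w)).
\end{equation}
The function $J$ has a unique minimizer $w^*$. It satisfies $\gamma(w^*)=w^*$, the design $w^*/|w^*|$ is the unique $\Phi_p$-optimal design, and for any $w>0$,
\begin{equation}\label{eEff}
\eff_p(w)^\theta=\frac{J(w^*)}{\min_{x>0}J(xw)}=\frac{|w^*|}{\Psi(w)^{1-\theta}|w|^\theta}.
\end{equation}
\end{lemma}

\begin{proof}
The rank of $\L_w$ does not depend on $w$. Hence, near any given $w$, the function $x^q$ can be replaced by a smooth function that vanishes near zero, and $\L_w^q$ is smooth in $u$. Let $h\in\R^v$ and $H=\diag(h)$. The derivative of $\L_w$ in the direction $h$ is $-(H\L_w+\L_wH)/2$, so that of $\Psi/q$ is $-\tr(H\L_w^q)$. This gives the gradient.

Let $x_1,\ldots,x_v$ be orthonormal eigenvectors of $\L_w$ with eigenvalues $\lambda_1,\ldots,\lambda_v$. By the divided difference formula for the derivative of a matrix function, the second derivative of $\Psi/q$ in the direction $h$ is
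$$
\sum_{a,b}\frac{\lambda_a+\lambda_b}{2}\cdot\frac{\lambda_a^q-\lambda_b^q}{\lambda_a-\lambda_b}\,(x_a^THx_b)^2,
$$
where the coefficient means $q\lambda_a^q$ if $\lambda_a=\lambda_b$. Each coefficient lies between $0$ and $(q+1)(\lambda_a^q+\lambda_b^q)$. Thus, the sum lies between $0$ and $2(q+1)\tr(H^2\L_w^q)$, which proves \eqref{eHess}.

It follows that $J$ is strictly convex in $u$. It attains its minimum, because $J(w)\geq (d_i/w_i)^q/q+w_i$ for each $i$. Finally, $\min_xJ(xw)=\theta^{-1}\Psi(w)^{1-\theta}|w|^\theta$ is a constant multiple of $\Phi_p(w/|w|)^{-\theta}$, and $\Psi(w^*)=|w^*|$.
\end{proof}

\section{Designs based on degrees}

We call the $1$-local rule $w=d^\theta$ the \emph{power rule}. It turns out that the structure of the graph can move the optimal weights only a little away from this rule.

\begin{theorem}\label{tDegree}
For any system of pairwise comparisons and any treatment $i$, the ratio $w_i^*/d_i^\theta$ lies between $1$ and $\kappa$. Neither of the bounds can be improved.
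\end{theorem}

\begin{proof}
Fix $i$. For any $w>0$, let $T=(w_i/d_i)\L_w$ and $m(x)=(T^x)_{ii}$, $x>0$. By the spectral decomposition, $m(x)$ is the $x$-th moment of a non-negative random variable with mean $m(1)=1$. Hence $\log m$ is convex, $m(x)\leq1$ for $x\leq1$, and $m(x)\geq1$ for $x\geq1$.

Now let $w=w^*$. Since $\gamma(w)=w$, all the vectors $z_j=w_j^{-1/2}\L_w^{q/2}e_j$ have unit length. They satisfy $\L_wz_i=w_i^{-1}\sum_jL_{ij}z_j$, that is,
$$
(I-T)z_i=\frac1{d_i}\sum_{j\sim i}z_j.
$$
The right-hand side has length at most one. Therefore
$$
m(q)-2m(q+1)+m(q+2)\leq m(q),
$$
so the slope of $\log m$ between $q+1$ and $q+2$ is at most $\log2$. By convexity, if $q\neq1$, the same holds for its slope between $1$ and $q$. Thus $m(q)$ lies between $1$ and $2^{q-1}=\kappa^{q+1}$. It remains to note that $m(q)=(w_i/d_i)^qw_i=(w_i/d_i^\theta)^{q+1}$.

For the complete graph $K_n$, the weights $w^*$ are constant and $(L^q)_{ii}=n^{q-1}(n-1)$, which gives
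\begin{equation}\label{eKn}
w_i^*/d_i^\theta=\big(n/(n-1)\big)^{(q-1)/(q+1)}.
\end{equation}
This is equal to $\kappa$ for $n=2$ and tends to $1$ as $n\to\infty$.
\end{proof}

For $p=-1$, we have $\kappa=1$ and Theorem \ref{tDegree} is the square root rule. For any other $p$, the optimal ratio of the replications of two treatments $i$ and $j$ differs from $(d_i/d_j)^\theta$ by a factor smaller than two. The effect on the efficiency is usually much smaller.

\begin{theorem}\label{tEff}
Let $p\neq-1$ and $b=(\kappa-1)/(\kappa^{q+1}-1)$. Then, the infimum of $\eff_p(d^\theta)$ over all systems of pairwise comparisons is
$$
\eta_p=\frac{1-b}{\theta}\,\big((q+1)b\big)^{1/q}.
$$
\end{theorem}

\begin{proof}
The Araki--Lieb--Thirring inequality (see \cite{Araki}) states that for $X,Y\succeq0$, we have $\tr\big((Y^{1/2}XY^{1/2})^q\big)\leq\tr(Y^qX^q)$ if $q\geq1$, and the reverse inequality if $0<q\leq1$. Hence, for any $w,\tilde w>0$,
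\begin{equation}\label{eALT}
\Psi(\tilde w)\leq\sum_i(w_i/\tilde w_i)^q\gamma_i(w)\quad\text{if }q>1,
\end{equation}
and the reverse holds if $q<1$. We will find numbers $\sigma_i$ between $1$ and $\kappa$ such that
\begin{equation}\label{eSigma}
\Psi(d^\theta)\leq\sum_id_i^\theta\sigma_i^{q+1},\qquad |w^*|\geq\sum_id_i^\theta\sigma_i.
\end{equation}
For $q>1$, take $\sigma_i=w_i^*/d_i^\theta$ and use Theorem \ref{tDegree} and \eqref{eALT} with $w=w^*$, $\tilde w=d^\theta$.

For $q<1$, let $w=d^\theta$ and define $\sigma_i^{q+1}=\gamma_i(w)/w_i$, so that the first relation in \eqref{eSigma} is an equality. In the notation of the previous proof, $\sigma_i^{q+1}=m(q)$ and
$$
m(2)=1+d_i^{\theta-2}\sum_{j\sim i}d_j^{-\theta}\leq2.
$$
The convexity of $\log m$ gives $2^{q-1}\leq m(q)\leq1$, i.e., $\kappa\leq\sigma_i\leq1$. By H\"older's inequality and the reverse of \eqref{eALT},
$$
\sum_iw_i\sigma_i=\sum_i\big((w_i/w_i^*)^q\gamma_i(w)\big)^{1-\theta}(w_i^*)^\theta
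\leq\Psi(w^*)^{1-\theta}|w^*|^\theta=|w^*|.
$$
This proves \eqref{eSigma}.

Let $x=\sum_id_i^\theta\sigma_i/|d^\theta|$. By convexity, $\sigma^{q+1}\leq1+(\sigma-1)/b$ for $\sigma$ between $1$ and $\kappa$, with equality only at the endpoints. From \eqref{eEff} and \eqref{eSigma}, we obtain
\begin{equation}\label{eChord}
\eff_p(d^\theta)^q=\frac{|w^*|^{q+1}}{\Psi(d^\theta)|d^\theta|^q}\geq\frac{x^{q+1}}{1+(x-1)/b}.
\end{equation}
The right-hand side equals one for $x\in\{1,\kappa\}$ and is smaller in between. Its minimum is therefore attained at its only stationary point $x_0=(1-b)/\theta$, where its value is $\eta_p^q$.

Conversely, let $G$ consist of $K_n$ and of $k$ further disjoint edges. The function $J$ is a sum over the components, so $\sigma_i=w_i^*/d_i^\theta$ is constant on each of them and is given by \eqref{eKn}. For these $\sigma_i$, both relations in \eqref{eSigma} are equalities. Let $n\to\infty$ and choose $k=k(n)$ so that $x\to x_0$. Since $\sigma_i=\kappa$ on the single edges and $\sigma_i\to1$ on $K_n$, the left-hand side of \eqref{eChord} tends to $\eta_p^q$.
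\end{proof}

The minimization in \eqref{eChord} is the classical calculation of the generalized Kantorovich constant, see \cite{FurutaEA}. Some values of the resulting guarantee are
$$
\begin{array}{c|ccccc}
p & -1/2 & -2 & -3 & -5 & -10\\ \hline
\eta_p & 0.990 & 0.980 & 0.943 & 0.863 & 0.728
\end{array}
$$
Note that the extremal systems in the proof are disconnected. The guarantee applies to connected systems as well, but we do not claim that it is sharp for them.

\begin{example}\label{exTree}
Consider the tree with edges $12$, $23$, $34$, $35$, $56$, $57$, which is the running example of \cite{Rosa}, and let $p=-2$. The equations $\gamma(w)=w$ read $w_i^3=d_i^2+w_i\sum_{j\sim i}w_j^{-1}$, and
$$\begin{aligned}
w^*&\approx(1.18,\ 1.85,\ 2.37,\ 1.14,\ 2.43,\ 1.14,\ 1.14)^T,\\
d^{2/3}&\approx(1.00,\ 1.59,\ 2.08,\ 1.00,\ 2.08,\ 1.00,\ 1.00)^T.
\end{aligned}$$
All the ratios lie between $1$ and $\kappa\approx1.26$, and the efficiency of the power rule exceeds $0.999$. However, treatments $1$ and $4$ have equal degrees and different optimal weights.
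\end{example}

\section{Efficiency of local rules}

\subsection{Influence of distant treatments}

By Theorem \ref{tDegree}, the optimal weights belong to the set
$$
K=\{w:\ d_i^\theta/2\leq w_i\leq2d_i^\theta\text{ for all }i\}.
$$
We need two properties of $\gamma_i(w)$ on $K$: it is of order at most $d_i^\theta$, and it is nearly determined by a large ball around $i$. The difficulty is that the eigenvalues of $\L_w$ are not bounded uniformly in $G$.

\begin{lemma}\label{lBox}
If $w\in K$, then $\gamma_i(w)\leq8^qd_i^\theta$ for all $i$. Consequently, with $C_0=2+2(q+1)8^q$,
\begin{equation}\label{eCond}
\tfrac12D^\theta\preceq\nabla^2J\preceq C_0D^\theta\quad\text{on }K.
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\lceil q\rceil$ and let $P=(I+D^{-1}A)/2$, which is a stochastic matrix satisfying $d_j(P^l)_{ji}=d_i(P^l)_{ij}$ for all $l$. The entries of $M^{-1}(w)L$ are bounded in absolute value by those of $4D^{1-\theta}P$. Summing over the sequences $i=i_0,i_1,\ldots,i_k=i$, we get
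$$
(\L_w^k)_{ii}=\big((M^{-1}(w)L)^k\big)_{ii}
\leq(4d_i^{1-\theta})^k\sum\ \prod_{l=1}^{k-1}\Big(\frac{d_{i_l}}{d_i}\Big)^{1-\theta}\ \prod_{l=0}^{k-1}P_{i_li_{l+1}}.
$$
Since $(k-1)(1-\theta)\leq1$, the first product is at most $1+\sum_{l=1}^{k-1}d_{i_l}/d_i$. Each of these $k$ terms contributes at most one to the sum, because $(P^k)_{ii}\leq 1$ and
$$
\sum_j(P^l)_{ij}\frac{d_j}{d_i}(P^{k-l})_{ji}=\sum_j(P^l)_{ij}(P^{k-l})_{ij}\leq1.
$$
Thus $(\L_w^k)_{ii}\leq(8d_i^{1-\theta})^k$. Jensen's inequality gives $\gamma_i(w)\leq((\L_w^k)_{ii})^{q/k}\leq8^qd_i^\theta$, and \eqref{eCond} follows from \eqref{eHess}.
\end{proof}

Next, we bound the vector $g=(L+tM(w))^{-1}e_i$, $t>0$. It is the solution of
\begin{equation}\label{eGreen}
\sum_{l\sim j}(g_j-g_l)+tw_jg_j=(e_i)_j,\quad j\in V.
\end{equation}
We use the decay of energy over successive layers, an idea familiar from Saint-Venant's principle (e.g., \cite{Toupin}). To avoid any dependence on the degrees, we apply it only to the set where $g$ is large, whose size can be controlled.

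\begin{lemma}\label{lGreen}
There is an integer $r_0>q$, depending only on $q$, with the following property. If $w_j\geq d_j^\theta/2$ for all $j$, and $b$ is a vertex at distance $r\geq r_0$ from $i$, then
$$
0\leq g_b\leq\frac{C}{tr}\min\big\{1,(r^2t)^{-q-1/2}\big\}\quad\text{for all }t>0.
$$
\end{lemma}

\begin{proof}
Equation \eqref{eGreen} at a vertex where $g$ is minimal shows that $g\geq0$, and the sum of the equations is $t\sum_jw_jg_j=1$. We may assume that $\beta:=g_b>0$. Let
$$
U=\{j:g_j>\beta/2\},\qquad Z=\frac4{t\beta r},\qquad x=r\sqrt t.
$$
As $w_j\geq1/2$, we have $|U|\leq Zr$. By \eqref{eGreen}, every $j\neq i$ with $g_j>0$ has a neighbour with a larger value of $g$. Hence, there is a path $\mathcal P$ from $b$ to $i$ on which $g\geq\beta$. In particular, $Z\geq1$. It remains to prove that $Z\geq cx^{2q+1}$ if $x\geq1$.

Let $f_j=g_j-\beta/2>0$ for $j\in U$. The terms of \eqref{eGreen} with $j\in U$ and $l\notin U$ are positive, so
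\begin{equation}\label{eSub}
\sum_{l\in U,\,l\sim j}(f_j-f_l)+tw_jf_j\leq(e_i)_j,\quad j\in U.
\end{equation}
Let $U_k$ and $U_{\geq k}$ consist of the vertices of $U$ whose distance from $i$ in $G$ is exactly $k$ and at least $k$, respectively, and let
$$
\En_k=\sum_{jl\in E:\ j,l\in U_{\geq k}}(f_j-f_l)^2+t\sum_{j\in U_{\geq k}}w_jf_j^2.
$$
Multiplying \eqref{eSub} by $f_j$ and summing over $U_{\geq k}$ yields $\En_0\leq f_i$ and, for $1\leq k\leq r$,
$$
\En_k\leq\sum f_j(f_l-f_j)\leq\sum f_l(f_l-f_j),
$$
where both sums are over the edges with $l\in U_{k-1}$ and $j\in U_k$. Put $a=1/(2q+2)$, so that $2a=1-\theta$. A vertex $l$ lies on at most $\min\{d_l,|U_k|\}\leq2w_l|U_k|^{2a}$ of these edges. By the Cauchy--Schwarz inequality,
$$
\En_k\leq|U_k|^a\sqrt{\frac2t}\,\Big(t\sum_{l\in U_{k-1}}w_lf_l^2\Big)^{1/2}\Big(\sum(f_l-f_j)^2\Big)^{1/2}
\leq\frac{|U_k|^a}{\sqrt t}\,(\En_{k-1}-\En_k).
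$$
That is, $\En_{k-1}\geq(1+\sqrt t\,|U_k|^{-a})\En_k$. Let $n=\lceil r/2\rceil$. The mean of $|U_1|,\ldots,|U_n|$ is at most $2Z$, and the function $y\mapsto\log(1+\sqrt t\,y^{-a})$ is convex and decreasing. Therefore,
\begin{equation}\label{eEnergy}
\En_0\geq\big(1+\sqrt t\,(2Z)^{-a}\big)^n\En_n.
\end{equation}

We bound the two energies by using the path $\mathcal P$. At least $r/2$ of its vertices lie in $U_{\geq n}$, so $\En_n\geq rt\beta^2/16=1/(rtZ^2)$. Moreover, $\sum_{j\in\mathcal P}f_j^2\leq2\En_0/t$ and $r\sqrt t\geq1$, so
$$
\En_0^2\leq f_i^2\leq\min_{j\in\mathcal P}f_j^2+\sum_{jl\in\mathcal P}|f_j-f_l|(f_j+f_l)
\leq\frac{2\En_0}{tr}+\sqrt{\En_0}\sqrt{\frac{8\En_0}t}\leq\frac{5\En_0}{\sqrt t}.
$$
It follows that $\En_0/\En_n\leq5Z^2x$.

Since $1/a>2q+1$, we can fix an integer $m>q$ with $(m-1)/(2+am)\geq2q+1$. Let $r_0=2m$, so that $n\geq m$. From \eqref{eEnergy} and $(1+y)^n\geq(ny/m)^m$, we obtain
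$$
\Big(\frac{x}{2m(2Z)^a}\Big)^m\leq5Z^2x.
$$
Thus $Z^{2+am}\geq cx^{m-1}$, and hence $Z\geq cx^{2q+1}$.
\end{proof}

For a connected induced subgraph $H$ containing $i$, we denote by $L^H$, $\gamma^H$ and $g^H$ the objects calculated in the graph $H$, with the weights $w$ restricted to $H$. The degrees in $H$ do not exceed those in $G$. Thus, for $w\in K$, Lemma \ref{lGreen} applies to $g^H$ as well.

\begin{lemma}\label{lInfluence}
Let $w\in K$, $r\geq r_0$, and let $H$ contain $B_r(i)$. If $q$ is an integer, then $\gamma_i^H(w)=\gamma_i(w)$. Otherwise,
\begin{equation}\label{eResolvent}
|\gamma_i(w)-\gamma_i^H(w)|\leq w_i\int_0^\infty t^q\,|g_i-g_i^H|\,dt\leq Cd_i^\theta r^{-2q-1}.
\end{equation}
\end{lemma}

\begin{proof}
For integers $k\leq q$, the entry $(\L_w^k)_{ii}$ involves only vertices at distance less than $r$ from $i$, so it is the same in $G$ and in $H$. This settles the integer case. Otherwise, let $q=n+\alpha$, where $n$ is an integer and $0<\alpha<1$. For $y\geq0$,
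$$
y^q=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{y^{n+1}}{y+t}\,t^{\alpha-1}dt,
$$
and $y^{n+1}/(y+t)$ differs from $(-t)^{n+1}/(y+t)$ by a polynomial in $y$ of degree $n$. Substitute the two weighted Laplacians for $y$ and subtract the $(i,i)$ entries under the integral sign. The polynomial terms cancel and $((\L_w+tI)^{-1})_{ii}=w_ig_i$, which gives the first inequality.

The vector $h=g-g^H$ satisfies $(d_j+tw_j)h_j=\sum_{l\sim j}h_l$ at all vertices $j$ at distance less than $r$ from $i$. Therefore, either $h$ vanishes on $B_r(i)$, or the maximum of $|h|$ on $B_r(i)$ is attained at distance exactly $r$. By Lemma \ref{lGreen}, the integral in \eqref{eResolvent} is at most
$$
\frac Cr\int_0^\infty t^{q-1}\min\big\{1,(r^2t)^{-q-1/2}\big\}\,dt=C\Big(\frac1q+2\Big)r^{-2q-1}.\qedhere
$$
\end{proof}

\subsection{$\Phi_p$-optimality}

We now improve the power rule by gradient steps, each calculated within a ball. For non-integer $p$, the radii grow geometrically, so the total radius is of the same order as that of the last step.

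\begin{proposition}\label{pUpper}
For every $r\geq1$, there is an $r$-local rule whose weights $w$ satisfy, for any system of pairwise comparisons,
$$
J(w)\leq(1+\epsilon_r)J(w^*)\quad\text{and}\quad\eff_p(w)\geq1-\epsilon_r/\theta,
$$
where $\epsilon_r=Ce^{-cr}$ if $q$ is an integer and $\epsilon_r=Cr^{-4q-2}$ otherwise.
\end{proposition}

\begin{proof}
We use the norm $\lVert h\rVert_d=(\sum_id_i^\theta h_i^2/|d^\theta|)^{1/2}$ and put $u^*=\log w^*$ and $\varrho=1-1/(2C_0)$. In the variables $u$, the set $K$ is a box containing $u^*$. For $u$ in this box, $\nabla J=\bar H(u-u^*)$, where the averaged Hessian $\bar H$ satisfies \eqref{eCond}. Hence,
\begin{equation}\label{eContr}
\lVert u-C_0^{-1}D^{-\theta}\nabla J-u^*\rVert_d\leq\varrho\,\lVert u-u^*\rVert_d.
\end{equation}

Let $w^{(0)}=d^\theta$. Given $w^{(k)}$, its logarithm $u^{(k)}$ and a radius $\ell_k\geq r_0$, let $u_i^{(k+1)}$ be the point of the interval $[\log(d_i^\theta/2),\log(2d_i^\theta)]$ that is nearest to
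$$
u_i^{(k)}-\frac{w_i^{(k)}-\gamma_i^{B_{\ell_k}(i)}(w^{(k)})}{C_0d_i^\theta}.
$$
By induction, $w^{(k)}$ is given by an $R_k$-local rule, where $R_k=1+\ell_0+\ldots+\ell_{k-1}$. The projection onto the box does not increase the distance from $u^*$. Thus, by \eqref{eContr} and Lemma \ref{lInfluence}, the errors $x_k=\lVert u^{(k)}-u^*\rVert_d$ satisfy $x_0\leq\log2$ and
$$
x_{k+1}\leq\varrho x_k+C\ell_k^{-2q-1},
$$
where the last term is absent if $q$ is an integer.

In the integer case, take $\ell_k=r_0$; then $x_k\leq\varrho^k$ and $R_k=1+kr_0$. Otherwise, fix $\mu>1$ with $\mu^{-2q-1}>\varrho$ and take $\ell_k=\lceil r_0\mu^k\rceil$; then $x_k\leq C\mu^{-k(2q+1)}$ and $R_k\leq C\mu^k$. For the largest $k$ with $R_k\leq r$, we obtain $x_k\leq Ce^{-cr}$ and $x_k\leq Cr^{-2q-1}$, respectively. Finally, \eqref{eCond} and $J(w^*)\geq|w^*|\geq|d^\theta|/2$ imply $J(w^{(k)})\leq(1+C_0x_k^2)J(w^*)$. The bound on the efficiency follows from \eqref{eEff}.
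\end{proof}

\subsection{Successive comparisons}

The rates in Proposition \ref{pUpper} cannot be improved even for the comparisons $\tau_2-\tau_1,\ldots,\tau_v-\tau_{v-1}$, i.e., for paths. An $r$-local rule has to give a common weight to all vertices at distance at least $r$ from both ends, whereas the optimal weights of these vertices are still affected by the ends. We first note that efficient weights are close to the optimal ones.

\begin{lemma}\label{lStable}
Let $G$ be a path, let $w$ be scaled so that $J(w)=\min_xJ(xw)$, and let $\epsilon=\big(v(1-\eff_p(w))\big)^{1/2}$. There is $\epsilon_0>0$, depending only on $q$, such that $\epsilon\leq\epsilon_0$ implies
$$
w\in K,\qquad\lVert w-w^*\rVert\leq C\epsilon,\qquad\lVert w-\gamma(w)\rVert\leq C\epsilon.
$$
\end{lemma}

\begin{proof}
By Theorem \ref{tDegree}, $1/2\leq w_i^*\leq4$, so $J(w^*)\leq Cv$. For small $\epsilon$, \eqref{eEff} gives $J(w)-J(w^*)\leq C\epsilon^2$. The function $\Psi/q$ is convex in $u$, and its gradient at $u^*$ is $-w^*$. Hence, with $h=u-u^*$,
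$$
J(w)-J(w^*)\geq\sum_iw_i^*(e^{h_i}-1-h_i).
$$
For small $\epsilon$, this implies $\lVert h\rVert\leq C\epsilon$. Then $w\in K$, because $1/2<\kappa<2$. The last inequality follows from \eqref{eCond}.
\end{proof}

We will also need the powers of the Laplacian of the path $H$ with vertices $1,\ldots,n$. Its positive eigenvalues are $2-2\cos(\pi k/n)$, $0<k<n$, and the unit eigenvectors have entries $\sqrt{2/n}\cos(\pi k(i-1/2)/n)$. Let $\varphi(x)=(2-2\cos x)^q=\sum_{l\in\mathbb Z}a_l\cos lx$. The Fourier coefficients are given by the classical formula
$$
a_l=\frac{(-1)^l\,\Gamma(2q+1)}{\Gamma(q+l+1)\Gamma(q-l+1)}.
$$
For integer $q$, this is $(-1)^l\binom{2q}{q+l}$. Otherwise, the reflection formula for $\Gamma$ gives $a_l\sim\alpha_q|l|^{-2q-1}$ as $|l|\to\infty$, where $\alpha_q=-\Gamma(2q+1)\sin(\pi q)/\pi\neq0$. In both cases,
\begin{equation}\label{ePath}
\big((L^H)^q\big)_{ii}=\frac1{2n}\sum_{k=0}^{2n-1}\varphi\Big(\frac{\pi k}n\Big)\Big(1+\cos\frac{\pi k(2i-1)}n\Big)
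=\sum_{m\in\mathbb Z}(a_{2mn}+a_{2mn+2i-1}).
\end{equation}

\begin{theorem}\label{tRates}
For all $r\geq1$,
$$\begin{aligned}
c\,r^{4p-2}&\leq\delta_p(r)\leq Cr^{4p-2}&&\text{if $p<0$ is not an integer},\\
e^{-Cr}&\leq\delta_p(r)\leq Ce^{-cr}&&\text{if }p\in\{-2,-3,\ldots\}.
\end{aligned}$$
\end{theorem}

\begin{proof}
The upper bounds are given by Proposition \ref{pUpper}. For the lower bounds, we apply an arbitrary $r$-local rule to a path with $v\leq Cr$ vertices and scale its weights $w$ as in Lemma \ref{lStable}. It suffices to show that $\epsilon\geq cr^{-2q-1/2}$ and $\epsilon\geq e^{-Cr}$, respectively, so we may assume that $\epsilon\leq\epsilon_0$.
\medskip

\emph{Non-integer $q$.} Let the vertices be $1-r,\ldots,n+r$, where $n\geq4r_0$ is a multiple of four. The vertices $1,\ldots,n$ have a common weight $\omega\in[1/2,4]$; let $H$ be the path that they induce. Let $S=\{i:n/4<i\leq3n/4\}$ and $i\in S$. Restricted to $H$, equations \eqref{eGreen} read
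$$
(L^H+t\omega I)g=e_i-(g_1-g_0)e_1-(g_n-g_{n+1})e_n.
$$
Summing \eqref{eGreen} over $j\leq0$ gives $g_1-g_0=t\sum_{j\leq0}w_jg_j$, and similarly at the other end. Taking the inner product with $g^H$, we get
$$
g_i^H-g_i=t\,g_1^H\sum_{j\leq0}w_jg_j+t\,g_n^H\sum_{j>n}w_jg_j.
$$
Each sum has $r$ terms, and all the vertices on the right-hand side are at distance at least $n/4$ from $i$. By Lemma \ref{lGreen},
$$
|g_i-g_i^H|\leq\frac{Cr}{tn^2}\min\big\{1,(n^2t)^{-q-1/2}\big\},
$$
and the first inequality in \eqref{eResolvent} gives $|\gamma_i(w)-\gamma_i^H(w)|\leq Crn^{-2q-2}$.

On the other hand, by \eqref{ePath}, uniformly for $i\in S$ as $n\to\infty$,
$$
\omega^q\gamma_i^H(w)=\sum_ma_{2mn}+\alpha_q(2n)^{-2q-1}\big(\zeta(i/n)+o(1)\big),\qquad
\zeta(x)=\sum_{m\in\mathbb Z}|m+x|^{-2q-1}.
$$
The function $\zeta$ is continuous and strictly convex on $[1/4,3/4]$, so it is not constant. Hence, for $n\geq C$, the Euclidean distance of $(\gamma_i^H(w))_{i\in S}$ from any constant vector is at least $cn^{-2q-1/2}$. As $w$ is constant on $S$, Lemma \ref{lStable} yields
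$$
C\epsilon\geq\lVert w-\gamma(w)\rVert\geq n^{-2q-1/2}(c-Cr/n).
$$
Taking $n$ to be a sufficiently large fixed multiple of $r$, we obtain $\epsilon\geq cr^{-2q-1/2}$.
\medskip

\emph{Integer $q\geq2$.} Let $m=\lfloor q/2\rfloor\geq1$, let the vertices be $1,\ldots,v$ with $v=2r+2m+1$, and let $y_j=1/w_j^*\in[1/4,1]$. The path is bipartite, so the equations $\gamma(w^*)=w^*$ can be written as
\begin{equation}\label{eWalks}
y_i\Big(\big(\diag(y)(D+A)\big)^q\Big)_{ii}=1.
\end{equation}
The diagonal entry is a sum over closed walks of length $q$, in which a move from $j$ has weight $y_j$ and a stay in $j$ has weight $d_jy_j$. For $m+2\leq i\leq v-m-1$, equation \eqref{eWalks} thus has the form $\Pi(y_{i-m},\ldots,y_{i+m})=1$. Here $\Pi$ is a homogeneous polynomial of degree $q+1$ that depends only on $q$, has non-negative coefficients, and involves its first variable. On $[1/4,1]^{2m+1}$, its partial derivatives are at most $C$, and the first of them is at least $c$. The positive constant solution of $\Pi=1$ is $\bar y=\binom{2q}q^{-1/(q+1)}\in[1/4,1]$.

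The weights $w$ are constant on the vertices $r+1,\ldots,r+2m+1$. By Lemma \ref{lStable}, the corresponding values $y_j$ differ by at most $C\epsilon$. The equation at $i=r+m+1$ forces $\bar y$ to lie between their minimum and maximum, so they are all within $C\epsilon$ of $\bar y$. Furthermore, the equation $\Pi=1$ at $i$ implies
$$
|y_{i-m}-\bar y|\leq C\max_{i-m<j\leq i+m}|y_j-\bar y|.
$$
Using this for $i=r+m,\ldots,m+2$ in turn, we get
\begin{equation}\label{eProp}
\max_{2\leq j\leq2m+1}|y_j-\bar y|\leq C^r\epsilon.
\end{equation}

Equations \eqref{eWalks} at $i=1$ and $i=m+1$ involve only $y_1,\ldots,y_{2m+1}$, and they do not depend on $r$. We claim that they have no common solution with $y_2=\ldots=y_{2m+1}=\bar y$ and $y_1=z\bar y$, $z>0$. Indeed, the equation at $m+1$ differs from $\Pi(\bar y,\ldots,\bar y)=1$ only in the walks that reach vertex $1$. If $q=2m$, there is one such walk, and hence $z=1$. If $q=2m+1$, there are $2m+1$ such walks, each with one stay, and exactly one of them stays in vertex $1$; hence $z(z+4m)=4m+2$. In both cases, $1\leq z\leq1+1/(2q)$. By \eqref{ePath}, $(L^q)_{11}=a_0+a_1=\binom{2q}q/(q+1)$. Thus, the left-hand side of \eqref{eWalks} at $i=1$ is at most
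$$
(z\bar y)^{q+1}(L^q)_{11}=\frac{z^{q+1}}{q+1}\leq\frac e3<1,
$$
which proves the claim. By compactness, the left-hand side of \eqref{eProp} is at least a constant $c>0$, and so $\epsilon\geq e^{-Cr}$.
\end{proof}

Thus, to guarantee the efficiency $1-\epsilon$ for a small $\epsilon$, the necessary and sufficient radius is of order $\log(1/\epsilon)$ for $p=-2,-3,\ldots$, but of order $\epsilon^{-1/(2-4p)}$ for non-integer $p$. The lower bounds use only that vertices with isomorphic balls receive equal weights. They remain valid if the rule is also told, e.g., the number of treatments and the list of all degrees.

\subsection{$E$-optimality}\label{ssE}

The inequality $\lambda_{\max}(\L_w)\leq1$ is equivalent to $L\preceq M(w)$. Therefore,
\begin{equation}\label{eNu}
\eff_{-\infty}(w)=\frac{\nu}{|w|\,\lambda_{\max}(\L_w)},\qquad\text{where }\nu=\min\{|w|:L\preceq M(w)\}.
\end{equation}
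The diagonal entries show that $\nu\geq|d|\geq v$. Since $L\preceq2D$, the rule $w=d$ has $E$-efficiency at least $1/2$ on every graph. We will see that no local rule can guarantee more, unless the degrees are bounded. Let $\delta_{-\infty}(r,\Delta)$ be defined as $\delta_{-\infty}(r)$, with $G$ restricted to the connected graphs with degrees at most $\Delta$.

A local rule can verify $L\preceq M(w)$ only on vectors supported in balls. The next lemma shows how much this implies globally. Its proof is a discrete form of the IMS localization formula (see \cite{CyconEA}). The localizing functions are the radial functions known from the Alon--Boppana bound (see \cite{Nilli}), which also underlie the simple local algorithm of \cite{FanMontanari}.

\begin{lemma}\label{lIMS}
Let the degrees of $G$ be at most $\Delta$, where $\Delta\geq2$. Let $R\geq1$ be an integer and $\rho_R=2(1-1/R)\sqrt{\Delta-1}/\Delta$. If $y^TLy\leq y^TM(w)y$ for each $y$ supported in a ball of radius $R$, then $\lambda_{\max}(\L_w)\leq2/(1+\rho_R)$.
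\end{lemma}

\begin{proof}
Attach infinite trees to the vertices of $G$ so that the resulting graph $G^+$ is $\Delta$-regular. For $i\in V$, let $\mu_i$ be the distribution of the endpoint of a non-backtracking random walk in $G^+$ that starts in $i$ and whose length is uniform on $\{1,\ldots,R\}$. Let $\phi_{ij}=\sum_x\sqrt{\mu_i(x)\mu_j(x)}\leq1$.

We claim that $\phi_{ij}\geq\rho_R$ for $i\sim j$. In the $\Delta$-regular tree, the corresponding distribution gives the mass $(R\Delta(\Delta-1)^{k-1})^{-1}$ to each vertex at distance $k\in\{1,\ldots,R\}$. There are $2(\Delta-1)^k$ vertices at distance $k$ from one end of an edge and $k+1$ from the other. For each $k=1,\ldots,R-1$, they contribute $2\sqrt{\Delta-1}/(R\Delta)$, so in the tree, the sum is $\rho_R$. The distributions $\mu_i$ and $\mu_j$ are the images of those in the tree under the covering map. By the Cauchy--Schwarz inequality, merging points cannot decrease the sum, which proves the claim.

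Let $y\in\R^v$. For each vertex $x$ of $G^+$, the vector $(y_i\sqrt{\mu_i(x)})_{i\in V}$ is supported in the ball of radius $R$ around the vertex of $G$ nearest to $x$. We apply the assumption to these vectors and sum over $x$:
$$\begin{aligned}
y^TM(w)y&\geq\sum_{ij\in E}(y_i^2+y_j^2-2\phi_{ij}y_iy_j)\\
&=\sum_{ij\in E}\Big(\frac{1+\phi_{ij}}2(y_i-y_j)^2+\frac{1-\phi_{ij}}2(y_i+y_j)^2\Big)\geq\frac{1+\rho_R}2\,y^TLy.
\end{aligned}$$
This is the required bound.
\end{proof}

\begin{theorem}\label{tE}
For every $r\geq1$, we have $\delta_{-\infty}(r)=1/2$. For every $\Delta\geq2$,
$$
\lim_{r\to\infty}\delta_{-\infty}(r,\Delta)=\inf_r\delta_{-\infty}(r,\Delta)=\frac12-\frac{\sqrt{\Delta-1}}\Delta.
$$
\end{theorem}

\begin{proof}
Clearly, $\delta_{-\infty}(r,\Delta)$ is non-increasing in $r$. We first construct efficient rules by correcting those for a finite $p$. Fix $R$ and $\epsilon\in(0,1)$, and let $n=\Delta^{R+1}$, which bounds the number of vertices in a ball of radius $R$. Choose $q\geq1/\epsilon$ so large that $2\Delta n^2q(1+\epsilon)^{2-q}\leq\epsilon$. Evaluating $J$ at the minimizer in \eqref{eNu}, we get $J(w^*)\leq v/q+\nu\leq(1+\epsilon)\nu$. By Proposition \ref{pUpper}, some local rule gives, on every graph, weights $w$ with
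$$
\frac1q\Psi(w)+|w|\leq(1+\epsilon)^2\nu.
$$

Call a vertex $x$ bad if $y^T\L_wy>1+\epsilon$ for some unit vector $y$ supported in $B_R(x)$. For such $x$, Jensen's inequality yields
$$
\sum_{i\in B_R(x)}\gamma_i(w)\geq y^T\L_w^qy>(1+\epsilon)^q.
$$
Each $i$ lies in at most $n$ balls, so there are at most $nq(1+\epsilon)^{2-q}\nu$ bad vertices. Let $\tilde w_i=(1+\epsilon)w_i+2\Delta$ if $i$ is within distance $R$ of a bad vertex, and $\tilde w_i=(1+\epsilon)w_i$ otherwise. This is again a local rule, and $|\tilde w|\leq((1+\epsilon)^3+\epsilon)\nu$. The weights $\tilde w$ satisfy the assumption of Lemma \ref{lIMS}: on the balls around bad vertices because $L\preceq2\Delta I$, and on the other balls by definition. By \eqref{eNu},
$$
\eff_{-\infty}(\tilde w)\geq\frac{1+\rho_R}{2((1+\epsilon)^3+\epsilon)},
$$
which tends to $1/2+\sqrt{\Delta-1}/\Delta$ as $R\to\infty$ and $\epsilon\to0$.

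The converse is trivial for $\Delta=2$, so let $\Delta\geq3$, and fix $r$ and a small $\epsilon>0$. By the theorem of \cite{Friedman}, with probability tending to one, all adjacency eigenvalues of a large random $\Delta$-regular graph except the largest one are at most $2\sqrt{\Delta-1}+\epsilon$ in absolute value. With probability bounded away from zero, this graph has no cycle of length at most $2r+1$ (see \cite{Bollobas}). Hence, there are arbitrarily large connected graphs $G_2$ with both properties. Their bipartite double covers provide arbitrarily large connected bipartite $\Delta$-regular graphs $G_1$ without such cycles. Let $G_k$ have $v_k$ vertices, $k=1,2$.

Delete from each $G_k$ an edge $i_kj_k$ lying on a cycle, and add the edges $i_1i_2$ and $j_1j_2$. The resulting graph $G$ is connected and $\Delta$-regular. It has no cycle of length at most $2r+1$, because any new cycle contains a path from $i_1$ to $j_1$ in $G_1-i_1j_1$. All its balls of radius $r$ are therefore isomorphic, and every $r$-local rule gives the uniform design.

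The Laplacian $L$ of $G$ differs from that of the disjoint union of $G_1$ and $G_2$ by a matrix of norm at most $2$ that is supported on four vertices. The vector equal to $\pm1$ on the two parts of $G_1$ and to zero on $G_2$ shows that $\lambda_{\max}(L)\geq2\Delta-4/v_1$. The weights $2\Delta$ on $G_1$ and $\Delta+2\sqrt{\Delta-1}+\epsilon$ on $G_2$, increased by $2$ on the four vertices, satisfy $L\preceq M(w)$. Thus, the efficiency of the uniform design is at most
$$
\frac{2\Delta v_1+(\Delta+2\sqrt{\Delta-1}+\epsilon)v_2+8}{(v_1+v_2)(2\Delta-4/v_1)}.
$$
Letting $v_2\to\infty$, then $v_1\to\infty$ and $\epsilon\to0$, we obtain $\delta_{-\infty}(r,\Delta)\geq1/2-\sqrt{\Delta-1}/\Delta$. Finally, $\Delta\to\infty$ gives $\delta_{-\infty}(r)\geq1/2$, and this value is attained by the rule $w=d$.
\end{proof}

In particular, the degree-proportional design, which \cite{Rosa} showed to be $E$-optimal for bipartite systems, has the best worst-case $E$-efficiency among all local rules. Together with the known $D$- and $A$-optimal designs, Theorems \ref{tRates} and \ref{tE} also characterize these two criteria.

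\begin{corollary}
Let $p\in[-\infty,0]$. A local rule that is $\Phi_p$-optimal for all connected systems of pairwise comparisons exists if and only if $p\in\{0,-1\}$.
\end{corollary}

\begin{example}
Suppose that each treatment occurs in at most three comparisons, as in Example \ref{exTree}. For any finite $p$, a rule of a sufficiently large radius has $\Phi_p$-efficiency as close to one as we wish, whatever the number of treatments. For $E$-optimality, local rules can guarantee any efficiency below $1/2+\sqrt2/3\approx0.971$, and none above it. With at most ten comparisons per treatment, this threshold is $0.8$.
\end{example}

\end{document}
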